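# Limits of higher-order corrections in regularly perturbed input constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Summary**

In a regularly perturbed optimal control problem with input constraints and suitable convexity, the nominal control is suboptimal by at most $K\varepsilon^2$. Without constraints, adding $k$ Taylor terms raises the exponent to $2k+2$. This article determines how much of that gain survives box constraints, for open-loop controls and estimates that are uniform in the horizon. Let $\kappa$ be the condition number of the Hessian of the cost. For each $\gamma>2+2\log_2\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, we construct a stable linear quadratic problem with two states, two inputs, and periodic matrices in which the exponent $\gamma$ cannot be exceeded at any nominal value. This holds for all corrections with a bounded number of monotone pieces in $\varepsilon$, including saturated Taylor and Padé approximants of any order. Conversely, if the Hessian is coercive and the optimality system varies in a Lipschitz manner, one saturated correction attains the exponent $2+c/\sqrt\kappa$ at almost every nominal value, with $c>0$ absolute. The best exponent is therefore $2+\Theta(\kappa^{-1/2})$ as $\kappa\to\infty$.

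**KEYWORDS**
condition number, input constraints, lower bounds, optimal control, regular perturbations

## 1 | INTRODUCTION

Small terms are often dropped from an optimal control problem (OCP) to make it easier to solve. The control computed for the simplified problem is then applied to the true one, and some performance is lost. Maamria, Chaplais, Sciarretta, and Petit [1] proved that, under input constraints and convexity conditions, terms of size $\varepsilon$ cause a loss of at most $K\varepsilon^2$. Their proof transfers an unconstrained estimate of Bensoussan [2] by means of interior penalties.

Without constraints, that estimate is the first of a hierarchy. For smooth data, the control $u_0+\varepsilon u_1+\dots+\varepsilon^ku_k$ loses only $O(\varepsilon^{2k+2})$ [2,3]. Penalized problems are smooth, so one may hope to transfer the whole hierarchy.

Sensitivity theory leaves this question open. Under coercivity, the constrained optimal control is Lipschitz [4] and directionally differentiable [5] in the parameter. This gives a first-order update [7], but no exponent larger than 2. Further smoothness is obtained by assuming finitely many regular junctions with strict complementarity [6]. Those properties concern the solution, and the resulting constants are not controlled by bounds on the data.

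Related questions arise in parametric quadratic programming. A solution path can have exponentially many kinks [8,9], and ReLU networks can be represented as solution maps [11]. On the other hand, $O(\delta^{-1/2})$ pieces approximate a path to cost accuracy $\delta$ [9,10], which is the quadratic law again. These results do not say which accuracy is attainable at a prescribed condition number.

In this article, we prove two bounds of matching order. The first shows that the hierarchy stops, for every condition number $\kappa>1$, at an explicit exponent that tends to 2 as $\kappa$ grows. The obstruction is present at every nominal value of $\varepsilon$, and raising the order of the expansion does not remove it. The second shows that a gain of order $\kappa^{-1/2}$ is nevertheless available at almost every nominal value, with no assumption on the active set.

Several ingredients are borrowed. The lower bound compares oscillations with those of an iterated tent map, as in Telgarsky's depth separation theorem [12]. In continuous time we use a Lozi map [13], and pass it between two states by matched pulses, an idea from quantum state transfer [14]. The upper bound combines the contraction behind Peaceman–Rachford splitting [15], the boundedness of truncations in Sobolev spaces of order between 1 and $3/2$ [16,17], and an interpolation argument in the manner of Meyers [18]. What we add is a realization of repeated folding with a prescribed condition number, and a dimension-free regularity estimate with the same dependence on $\kappa$.

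Section 2 states the problem and the results. Section 3 collects preliminary results, which are used in the proofs of Section 4. Section 5 explains how to compute the correction, Section 6 treats an autonomous example, and Section 7 concludes. Three technical proofs are deferred to the appendices.

## 2 | PROBLEM FORMULATION AND MAIN RESULTS

For $\varepsilon\in[0,1]$, consider the problem

$$\min_{u\in U^{ad}}\Big[J_\varepsilon(u)=\int_0^T\big[L_0(t,x,u)+\varepsilon L_1(t,x,u)\big]dt\Big],\tag{1}$$

$$\dot x=f_0(t,x,u)+\varepsilon f_1(t,x,u),\qquad x(0)\text{ given},\tag{2}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Explicit dependence on time is allowed, as in the vehicle example of Reference 1, and so is $T=\infty$. Let $\mathcal H=L^2(0,T;\mathbb R^m)$, with norm $\|\cdot\|$, and

$$U^{ad}=\{u\in\mathcal H:\ u_{\min}\le u_i(t)\le u_{\max}\ \text{a.e.},\ i=1,\dots,m\}\neq\emptyset .$$

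The projection onto $U^{ad}$ is the componentwise saturation, written $\operatorname{sat}$. A prime denotes differentiation in $\varepsilon$.

**Assumption 1** (Existence and uniqueness). For each $\varepsilon$, the OCP has a unique solution $u_\varepsilon$, at which $J_\varepsilon$ has a gradient $g_\varepsilon\in\mathcal H$.

The suboptimality of $v\in U^{ad}$ is $\Delta J_\varepsilon(v)\triangleq J_\varepsilon(v)-J_\varepsilon(u_\varepsilon)$.

**Assumption 2** (Conditioning). There are $\mu>0$ and $\kappa>1$ such that the Hessian $Q_\varepsilon$ of $J_\varepsilon$ at $u_\varepsilon$, a self-adjoint operator on $\mathcal H$, satisfies $\mu\le Q_\varepsilon\le\kappa\mu$. Moreover,

$$\Delta J_\varepsilon(v)\le\langle g_\varepsilon,v-u_\varepsilon\rangle+\frac{\kappa\mu}{2}\|v-u_\varepsilon\|^2\qquad\forall v\in U^{ad}.\tag{3}$$

**Assumption 3** (Regularity of the perturbation). The maps $\varepsilon\mapsto u_\varepsilon$ and $\varepsilon\mapsto g_\varepsilon$ are Lipschitz into $\mathcal H$, and

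$$g'_\varepsilon=Q_\varepsilon u'_\varepsilon+k_\varepsilon\qquad\text{for a.e. }\varepsilon.\tag{4}$$

Here $Q_\varepsilon$ is $\Lambda$-Lipschitz in operator norm, and $k_\varepsilon\in\mathcal H$ is $K_0$-Lipschitz with $\|k_\varepsilon\|\le K_0$.

These assumptions hold for every linear quadratic (LQ) problem

$$J_\varepsilon(u)=\tfrac12\langle Q_\varepsilon u,u\rangle+\langle l_\varepsilon,u\rangle+\text{const}$$

with $Q_\varepsilon,l_\varepsilon$ of class $C^2$ in $\varepsilon$ and $\mu\le Q_\varepsilon\le\kappa\mu$. In that case $k_\varepsilon=Q'_\varepsilon u_\varepsilon+l'_\varepsilon$. For nonlinear problems with $C^3$ data and finite $T$, Assumption 3 follows from the chain rule once $u_\varepsilon$ is Lipschitz in $L^\infty$, a property studied in Reference 4.

We now specify the corrections under consideration.

**Definition 1** ($M$-monotone law). A control law on an interval $I\subset[0,1]$ is a jointly measurable function $\hat u_\varepsilon(t)$ with $\hat u_\varepsilon\in U^{ad}$ for every $\varepsilon\in I$. It is *$M$-monotone* if, for almost every $t$ and each component, $I$ splits into at most $M$ intervals on which that component is monotone in $\varepsilon$. The splitting may depend on $t$ and on the component, and jumps are allowed.

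A saturated polynomial $\operatorname{sat}(v_0+\varepsilon v_1+\dots+\varepsilon^kv_k)$ of degree $k\ge1$ is $k$-monotone, whatever the functions $v_i(t)$. Saturated rational functions and saturated polynomials in a fractional power of $\varepsilon$ are $M$-monotone, with $M$ determined by their degrees. Set

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\gamma_\kappa=2+2\log_2\frac1q.\tag{5}$$

**Theorem 1** (Lower bound). *Let $\kappa>1$ and $\gamma>\gamma_\kappa$. There are constants $c_1,T_0>0$ and an LQ problem with two states and inputs in $[0,1]^2$ that have the following properties.*

1. *The problem has smooth periodic matrices and exponentially stable dynamics. For every $T\in\{1,2,\dots,\infty\}$, it satisfies Assumptions 1–3 with the given $\kappa$ and with $\mu,\Lambda,K_0$ independent of $T$.*

2. *For every interval $I\subset[0,1]$ of length $h>0$, every $M\ge1$, every such horizon $T\ge T_0\ln(2M/h)$, and every $M$-monotone law on $I$,*

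$$\frac1h\int_I\Delta J_\varepsilon(\hat u_\varepsilon)\,d\varepsilon\ \ge\ c_1\Big(\frac hM\Big)^{\gamma}.\tag{6}$$

*Remark 1.* For $T=\infty$, there is thus no nominal value $\varepsilon_0$ at which an $M$-monotone law has suboptimality $o(|\varepsilon-\varepsilon_0|^\gamma)$. For finite horizons, fix $M$ and suppose that $\Delta J_\varepsilon\le K_T|\varepsilon-\varepsilon_0|^{\tilde\gamma}$ on $[0,1]$ with $\tilde\gamma>\gamma$. Taking $h=2Me^{-T/T_0}$ in (6) shows that $K_T$ grows at least exponentially with $T$.

*Remark 2.* Taylor polynomials of the solutions of penalized problems fall under Definition 1 once they are saturated. No choice of penalty, penalty weight, or expansion order avoids (6). If the constraints are removed from the example, its solution is affine in $\varepsilon$ and one Taylor term is exact.

For the converse, let

$$\rho=\mu\sqrt\kappa,\qquad z_\varepsilon=u_\varepsilon-g_\varepsilon/\rho.\tag{7}$$

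The first-order optimality condition reads $u_\varepsilon=\operatorname{sat}(z_\varepsilon)$.

**Theorem 2** (Upper bound). *There is an absolute constant $c_0>0$ such that the following holds under Assumptions 1–3, with $\alpha=c_0/\sqrt\kappa$. For almost every $\varepsilon_0\in[0,1]$ and all $\varepsilon\in[0,1]$,*

$$\Delta J_\varepsilon\Big(\operatorname{sat}\big(z_{\varepsilon_0}+(\varepsilon-\varepsilon_0)z'_{\varepsilon_0}\big)\Big)\le K(\varepsilon_0)\,|\varepsilon-\varepsilon_0|^{2+2\alpha},\tag{8}$$

*where $\int_0^1K(\varepsilon_0)\,d\varepsilon_0\le\bar K\triangleq C(\mu,\kappa,\Lambda)K_0^2$. The constant $C(\mu,\kappa,\Lambda)$ does not depend on $T$, $n$, $m$, or the input bounds.*

The law in (8) is 1-monotone. The two theorems can also be compared without exceptional values of $\varepsilon$. Let $E(M)$ be the infimum of $\sup_{\varepsilon\in[0,1]}\Delta J_\varepsilon(\hat u_\varepsilon)$ over all $M$-monotone laws on $[0,1]$.

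**Corollary 1** (Best exponent). *Under Assumptions 1–3, $E(M)\le\bar K(2/M)^{2+2\alpha}$. Let $\gamma^*(\kappa)$ be the supremum of the exponents $\gamma$ such that $E(M)=O(M^{-\gamma})$ for every problem, with $T\le\infty$, that satisfies these assumptions with the given $\kappa$. Then*

$$2+\frac{2c_0}{\sqrt\kappa}\ \le\ \gamma^*(\kappa)\ \le\ \gamma_\kappa=2+\frac{4}{\sqrt\kappa\,\ln2}+O(\kappa^{-3/2}).$$

For instance, $\gamma_9=4$, $\gamma_{100}\approx2.58$, and $\gamma_{10^4}\approx2.06$. As soon as $\kappa>9$, no order of expansion recovers in general the exponent 4 that a single term provides without constraints.

## 3 | PRELIMINARY RESULTS

The first proposition converts an error on $z_\varepsilon$ into an error on the cost.

**Proposition 1** (Cost of a saturated control). *Under Assumptions 1 and 2, every $\hat z\in\mathcal H$ satisfies $\Delta J_\varepsilon(\operatorname{sat}\hat z)\le\kappa\mu\|\hat z-z_\varepsilon\|^2$.*

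*Proof.* Let $v=\operatorname{sat}\hat z-u_\varepsilon$. The projection inequality gives $\langle\hat z-\operatorname{sat}\hat z,v\rangle\ge0$. Hence

$$\langle g_\varepsilon,v\rangle=\rho\langle u_\varepsilon-z_\varepsilon,v\rangle\le\rho\big(\langle\hat z-z_\varepsilon,v\rangle-\|v\|^2\big)\le\frac\rho4\|\hat z-z_\varepsilon\|^2 .$$

Since $\|v\|\le\|\hat z-z_\varepsilon\|$ and $\rho\le\kappa\mu$, the claim follows from (3). ∎

The next two propositions serve for the lower bound. We write $y_\pm=\max(\pm y,0)$.

**Proposition 2** (Comparison of oscillations). *Let $y:I\to[-1,1]$ be continuous, with at most $N$ affine pieces, $|y'|\le D$, and total variation at least $8M$. Suppose that each of $v_1,v_2:I\to\mathbb R$ has at most $M$ monotone pieces. Then, for $A\ge0$,*

$$\int_I\big(|v_1-Ay_+|^2+|v_2-Ay_-|^2\big)d\varepsilon\ge\frac{8A^2M^3}{3DN^2}.$$

*Proof.* See Appendix A. ∎

For an integer $\nu\ge1$, put $\theta=2^{-\nu-2}$ and define functions of $\varepsilon\in[0,1]$ by

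$$y_0=0,\qquad y_1=\varepsilon,\qquad y_{j+1}=(1-\theta)(1-2|y_j|)+\theta y_{j-1}\quad(j\ge1).\tag{9}$$

By induction, $|y_j|\le1$.

**Proposition 3** (Folding at every scale). *Let $I\subset[0,1]$ have length $h>0$, let $M\ge1$, and put $R=M/h$. There is an index $j\ge1$ with $2^j\le256R^{1+1/\nu}$ such that, on $I$, the function $y_j$ has total variation at least $8M$, satisfies $|y_j'|\le2^j$, and has at most $4\cdot2^jh^{1-1/\nu}$ affine pieces.*

*Proof.* See Appendix B. ∎

The last proposition serves for the upper bound. For a scalar or $\mathcal H$-valued function $f$ on $\mathbb R$ and $0<\alpha<1$, set

$$[f]_\alpha^2=\iint_{\mathbb R^2}\frac{\|f(a)-f(b)\|^2}{|a-b|^{1+2\alpha}}\,da\,db .$$

**Proposition 4** (Removal of local means). *Consider a countable family of disjoint bounded open intervals, at most two of which are marked. For $f\in L^2(\mathbb R)$, let $f_I$ be its mean on $I$, and put*

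$$\Pi f=\sum_{I\text{ unmarked}}\mathbf 1_I\,(f-f_I)+\sum_{I\text{ marked}}\mathbf 1_I\,f .$$

*Then $\Pi$ is an orthogonal projection in $L^2(\mathbb R)$, and $[\Pi f]_{1/4}\le C[f]_{1/4}$ with $C$ absolute.*

*Proof.* See Appendix C. ∎

## 4 | PROOF OF THE MAIN RESULTS

Sections 4.1–4.4 prove Theorem 1. The two inputs of the example are the positive and negative parts of one signal. Their sum is its absolute value, which is stored in a state and folded again during the next time interval. Sections 4.5 and 4.6 prove Theorem 2.

### 4.1 | Construction of the example

Choose $\nu$ so large that

$$\gamma_\kappa(1+1/\nu)+5/\nu\le\gamma,\tag{10}$$

and let $\theta=2^{-\nu-2}$. Define $r>0$ and $\eta$ by

$$q(1-\theta r^2)=2(1-\theta)r,\qquad\eta=\theta r^2.\tag{11}$$

In the first equation, the left side decreases and the right side increases with $r>0$. Comparing them at $q/2$ and at $2/3$ gives $q/2<r<2/3$.

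Fix a smooth function $\phi$, compactly supported in $(0,1)$, with $0\le\phi\le3/2$ and $\int_0^1\phi^2=1-\eta$. Put $\Phi(\tau)=\int_0^\tau\phi^2$. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$, with indices read modulo 2. For $t=j+\tau$, with $j\ge0$ an integer and $\tau\in[0,1)$, set

$$c(t)=\frac{\phi(\tau)}{\sqrt{1-\Phi(\tau)}}\,e_j,\qquad b(t)=\frac{\phi(\tau)}{\sqrt{\eta+\Phi(\tau)}}\,e_{j+1},\qquad w_\varepsilon(t)=\omega_j\,\phi(\tau),$$

where

$$\omega_0=\frac{\varepsilon r}{1-\eta},\qquad\omega_j=\frac{(1-\theta)r^{j+1}}{1-\eta}\quad(j\ge1).$$

The vectors $b$ and $c$ are smooth and 2-periodic. For an input $u=(u_1,u_2)\in[0,1]^2$, write

$$s=u_1+u_2,\qquad d=u_1-u_2,\qquad Y=b^\top x,\qquad Z=c^\top x .$$

The dynamics and the running cost are

$$\dot x=-\tfrac12(bb^\top+cc^\top)x+b\,(w_\varepsilon-s),\qquad x(0)=0,\tag{12}$$

$$L_\varepsilon=(1-q)^2|u|^2+q(d-Z)^2+q(1-q)\big[(s+Y)^2-2w_\varepsilon Y\big].\tag{13}$$

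Both are affine in $\varepsilon$, as in (1) and (2).

Let $X_j=e_j^\top x(j)$ and $X_{-1}=0$. On the $j$th time interval, (12) gives

$$e_j^\top x=\sqrt{1-\Phi}\;X_j,\qquad\frac{d}{d\tau}\Big[\sqrt{\eta+\Phi}\;e_{j+1}^\top x\Big]=\phi\,(w_\varepsilon-s).$$

In particular, $e_j^\top x(j+1)=\sqrt\eta\,X_j$. Therefore, for any input,

$$Z(j+\tau)=\phi(\tau)X_j,\qquad X_{j+1}=\eta X_{j-1}+\int_0^1\phi(\tau)\,(w_\varepsilon-s)(j+\tau)\,d\tau.\tag{14}$$

The same formulas show that the unforced system contracts by the factor $\eta$ over each period, so it is exponentially stable. When $T=\infty$, every $u\in\mathcal H$ therefore gives $x\in H^1(0,\infty)$ and $x(t)\to0$.

### 4.2 | Bounds on the Hessian

From (12),

$$\frac{d}{dt}|x|^2=-Y^2-Z^2+2Y(w_\varepsilon-s).\tag{15}$$

Using $2|u|^2=d^2+s^2$ and $4u_1u_2=s^2-d^2$, we obtain

$$\begin{aligned}L_\varepsilon+q(1-q)\frac d{dt}|x|^2&=(1-q)^2|u|^2+q(d-Z)^2+q(1-q)(s^2-Z^2)\\&=\tfrac{1+q^2}2d^2+\tfrac{1-q^2}2s^2-2q\,dZ+q^2Z^2\\&=(d-qZ)^2+2(1-q^2)u_1u_2 .\end{aligned}\tag{16}$$

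The quadratic part $\frac12\langle Qv,v\rangle$ of the cost is obtained by setting $w_\varepsilon=0$ and $u=v$. In this case (15) becomes $\frac d{dt}|x|^2=s^2-Z^2-(s+Y)^2$, so that

$$\|Z\|\le\|s\|,\qquad|x(T)|\le\|s\|\le\sqrt2\,\|v\|.\tag{17}$$

We bound the quadratic part from below by (13), and from above by the second line of (16) and (17):

$$(1-q)^2\|v\|^2\le\tfrac12\langle Qv,v\rangle\le\tfrac{1+q^2}2\big(\|d\|^2+\|s\|^2\big)+2q\|d\|\|s\|\le(1+q)^2\|v\|^2.\tag{18}$$

Since $(1+q)^2/(1-q)^2=\kappa$, Assumptions 1 and 2 hold with $\mu=2(1-q)^2$.

The Hessian does not depend on $\varepsilon$, and the linear term $l_\varepsilon$ is affine in $\varepsilon$. Exponential stability bounds $\|l'_\varepsilon\|$ independently of $T$. Thus Assumption 3 holds with $\Lambda=0$ and a uniform $K_0$. This proves part 1 of Theorem 1.

*Remark 3.* The example also meets Assumptions 1–3 of Reference 1. Its solution is unique. Its Hamiltonian is jointly convex in $(x,u)$ by (13), with $\partial_{uu}H_0\ge2(1-q)^2$. Its perturbing Hamiltonian is affine in $(x,u)$.

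### 4.3 | The optimal control

With $y_j$ given by (9), define

$$\bar u_\varepsilon(j+\tau)=q\,r^j\phi(\tau)\,\big((y_j)_+,\ (y_j)_-\big).\tag{19}$$

This control is admissible because $y_0=0$, $r<2/3$, and $\phi\le3/2$.

We claim that it produces $X_j=r^jy_j$. By (14), $X_0=0$ and $X_1=\varepsilon r$. For $j\ge1$, induction and (11) give

$$X_{j+1}=\theta r^{j+1}y_{j-1}+(1-\theta)r^{j+1}-(1-\eta)q\,r^j|y_j|=r^{j+1}y_{j+1}.$$

Hence $d=qZ$ and $u_1u_2=0$ along $\bar u_\varepsilon$.

Let $G_\varepsilon(u)$ be the integral over $(0,T)$ of the last line of (16). It is nonnegative on $U^{ad}$ and vanishes at $\bar u_\varepsilon$. Moreover,

$$J_\varepsilon(u)=G_\varepsilon(u)-q(1-q)|x(T)|^2 .$$

For $T=\infty$ the last term is zero, and so $u_\varepsilon=\bar u_\varepsilon$.

For finite $T$, let $v=u_\varepsilon-\bar u_\varepsilon$, and let $\bar x$ be the state driven by $\bar u_\varepsilon$. Since $\bar u_\varepsilon$ minimizes $G_\varepsilon$ on a convex set, $\langle\nabla G_\varepsilon(\bar u_\varepsilon),v\rangle\ge0$. With (17) and (18), this yields

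$$0\ge J_\varepsilon(u_\varepsilon)-J_\varepsilon(\bar u_\varepsilon)\ge(1-q)^2\|v\|^2-2\sqrt2\,q(1-q)\,|\bar x(T)|\,\|v\| .$$

As $|\bar x(T)|^2=X_T^2+\eta X_{T-1}^2\le2r^{2T}$, we conclude that

$$(1-q)\|u_\varepsilon-\bar u_\varepsilon\|\le4r^T.\tag{20}$$

This also holds for $T=\infty$, with $r^\infty=0$.

### 4.4 | Lower bound on $\Delta J$

Let $\hat u$ be $M$-monotone on $I$, and put $R=M/h\ge1$. Take $j$ from Proposition 3, and suppose that $T\ge j+1$.

For almost every $\tau\in(0,1)$, apply Proposition 2 at time $j+\tau$, with $A=qr^j\phi(\tau)$. Since $h\ge1/R$,

$$\frac1h\int_I|\hat u_\varepsilon-\bar u_\varepsilon|^2(j+\tau)\,d\varepsilon\ \ge\ \frac{A^2R^3h^{2/\nu}}{6\cdot8^j}\ \ge\ \frac{A^2R^{-5/\nu}}{6\cdot256^3}.$$

Now $\int_0^1A^2d\tau=q^2(1-\eta)r^{2j}$, and

$$r^{2j}\ge(q/2)^{2j}=(2^j)^{-\gamma_\kappa}\ge256^{-\gamma_\kappa}R^{-\gamma_\kappa(1+1/\nu)} .$$

Integrating in $\tau$ and using (10) gives

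$$\frac1h\int_I\|\hat u_\varepsilon-\bar u_\varepsilon\|^2d\varepsilon\ge c_2R^{-\gamma},$$

where $c_2>0$ depends only on $\kappa$ and $\gamma$.

Finally, optimality of $u_\varepsilon$, (18), and (20) imply

$$\Delta J_\varepsilon(\hat u_\varepsilon)\ge(1-q)^2\|\hat u_\varepsilon-u_\varepsilon\|^2\ge\tfrac12(1-q)^2\|\hat u_\varepsilon-\bar u_\varepsilon\|^2-16r^{2T}.$$

Set $c_1=(1-q)^2c_2/4$. Choose $T_0$ so large that, for all $R\ge1$, the inequality $T\ge T_0\ln(2R)$ implies both

$$T\ge1+\log_2\big(256R^{1+1/\nu}\big)\qquad\text{and}\qquad16r^{2T}\le c_1R^{-\gamma}.$$

Then (6) follows, and Theorem 1 is proven. ∎

### 4.5 | A linear equation for $z'$

Consider any problem satisfying Assumptions 1–3, and put

$$\zeta_\varepsilon=u_\varepsilon+g_\varepsilon/\rho=2\operatorname{sat}(z_\varepsilon)-z_\varepsilon .$$

By (4), $\zeta'=(\mathrm{Id}+Q/\rho)u'+k/\rho$. Since $z'=2u'-\zeta'$, we have

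$$z'=W\zeta'+a,\qquad W_\varepsilon=2(\mathrm{Id}+Q_\varepsilon/\rho)^{-1}-\mathrm{Id},\qquad a_\varepsilon=-2(\rho\,\mathrm{Id}+Q_\varepsilon)^{-1}k_\varepsilon.\tag{21}$$

The spectrum of $Q_\varepsilon/\rho$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$, so $\|W_\varepsilon\|\le q$. Also, $W_\varepsilon$ is $2\Lambda/\rho$-Lipschitz.

Choose the representative $z_\varepsilon(t)=z_0(t)+\int_0^\varepsilon z'_\sigma(t)\,d\sigma$. By Fubini's theorem, it is absolutely continuous in $\varepsilon$ for almost every $t$. For such a $t$ and a component $i$, consider the open set

$$O_{t,i}=\{\varepsilon\in(0,1):\ z_{\varepsilon,i}(t)\notin[u_{\min},u_{\max}]\}.$$

The derivative of an absolutely continuous function vanishes almost everywhere on each level set. Hence this component satisfies

$$\zeta'=z'-2\,\mathbf 1_{O_{t,i}}\,z'\qquad\text{for a.e. }\varepsilon .$$

Mark the connected components of $O_{t,i}$ that have 0 or 1 as an endpoint. On any other one, $z$ equals the same input bound at both ends, so $z'$ has mean zero. If $\Pi_{t,i}$ is the associated projection of Proposition 4, it follows that $\mathbf 1_{O_{t,i}}z'=\Pi_{t,i}z'$.

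We now freeze these projections and regard them as linear operators. Define $S$ on $L^2(\mathbb R;\mathcal H)$ by applying $\mathrm{Id}-2\Pi_{t,i}$ in the variable $\varepsilon$, for each $(t,i)$. This preserves measurability, because the endpoints of the connected component containing $\varepsilon$ are measurable functions of $(\varepsilon,t)$. By Proposition 4 and Fubini's theorem,

$$\|Sf\|_{L^2}=\|f\|_{L^2},\qquad[Sf]_{1/4}\le C[f]_{1/4},\tag{22}$$

with $C$ absolute.

Extend $z'$ and $a$ by zero outside $[0,1]$, and extend $W$ by its endpoint values. Then (21) becomes

$$z'=WSz'+a\qquad\text{in }L^2(\mathbb R;\mathcal H).\tag{23}$$

### 4.6 | Upper bound on $\Delta J$

Let $\ell=1/(1+\Lambda/\rho)$, and let $\mathcal F$ be the unitary Fourier transform in $\varepsilon$. For $0\le\alpha\le1/4$, define

$$\|f\|_\alpha^2=\int_{\mathbb R}\big(1+|\ell\lambda|^{1/2}\big)^{4\alpha}\,\|\mathcal Ff(\lambda)\|^2\,d\lambda .$$

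Thus $\|\cdot\|_0$ is the $L^2$ norm. For $\alpha>0$, Plancherel's theorem gives $[f]_\alpha^2=C_\alpha\int|\lambda|^{2\alpha}\|\mathcal Ff\|^2d\lambda$, with $C_\alpha$ depending only on $\alpha$. Consequently,

$$\|f\|_{1/4}^2=\|f\|_0^2+C_{1/4}^{-1}\,\ell^{1/2}[f]_{1/4}^2,\qquad[f]_\alpha^2\le C_\alpha\ell^{-2\alpha}\|f\|_\alpha^2.\tag{24}$$

We have $\|W_\varepsilon-W_\sigma\|\le2\min(1,|\varepsilon-\sigma|/\ell)$. Writing

$$W_\varepsilon f_\varepsilon-W_\sigma f_\sigma=W_\varepsilon(f_\varepsilon-f_\sigma)+(W_\varepsilon-W_\sigma)f_\sigma$$

and integrating, we find

$$[Wf]_{1/4}^2\le2[f]_{1/4}^2+\tfrac{128}3\,\ell^{-1/2}\|f\|_0^2 .$$

Together with (22) and (24), this provides an absolute constant $C_*\ge1$ such that

$$\|WSf\|_0\le q\|f\|_0,\qquad\|WSf\|_{1/4}\le C_*\|f\|_{1/4}.$$

We use Heinz's interpolation inequality [19]. Let $\mathsf A\ge1$ be self-adjoint, let $B$ be bounded and preserve the domain of $\mathsf A$, and suppose that $\|Bf\|\le b_0\|f\|$ and $\|\mathsf ABf\|\le b_1\|\mathsf Af\|$. Then

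$$\|\mathsf A^\vartheta Bf\|\le b_0^{1-\vartheta}b_1^\vartheta\,\|\mathsf A^\vartheta f\|\qquad(0\le\vartheta\le1).$$

Taking for $\mathsf A$ the Fourier multiplier $(1+|\ell\lambda|^{1/2})^{1/2}$, with $B=WS$ and $\vartheta=4\alpha$, gives

$$\|WSf\|_\alpha\le q^{1-4\alpha}C_*^{4\alpha}\|f\|_\alpha .$$

Set $c_0=1/(8+8\ln C_*)$ and $\alpha=c_0/\sqrt\kappa$. Then $4\alpha\le1/2$ and $4\alpha\ln C_*\le1/(2\sqrt\kappa)$. Since $q\le e^{-2/\sqrt\kappa}$,

$$q^{1-4\alpha}C_*^{4\alpha}\le e^{-1/(2\sqrt\kappa)}<1.\tag{25}$$

On $[0,1]$, the function $a$ is bounded and Lipschitz, with constants at most $C(\mu,\kappa,\Lambda)K_0$. Its extension by zero therefore satisfies

$$\|a\|_\alpha\le\|a\|_{1/4}\le C(\mu,\kappa,\Lambda)K_0,$$

because a jump has finite seminorm of order $1/4$.

The unique $L^2$ solution of (23) is $\sum_{j\ge0}(WS)^ja$. By (25), this series also converges in the norm $\|\cdot\|_\alpha$. In view of (24),

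$$[z']_\alpha^2\le C(\mu,\kappa,\Lambda)K_0^2.\tag{26}$$

Define

$$K(\varepsilon_0)=\kappa\mu\int_0^1\frac{\|z'_\sigma-z'_{\varepsilon_0}\|^2}{|\sigma-\varepsilon_0|^{1+2\alpha}}\,d\sigma .$$

By (26), its integral has the bound stated in Theorem 2. The Cauchy–Schwarz inequality gives

$$\big\|z_\varepsilon-z_{\varepsilon_0}-(\varepsilon-\varepsilon_0)z'_{\varepsilon_0}\big\|^2\le|\varepsilon-\varepsilon_0|\,\Big|\int_{\varepsilon_0}^\varepsilon\|z'_\sigma-z'_{\varepsilon_0}\|^2d\sigma\Big|\le\frac{K(\varepsilon_0)}{\kappa\mu}|\varepsilon-\varepsilon_0|^{2+2\alpha}.$$

Proposition 1 now yields (8). ∎

*Remark 4.* Since $\|\zeta'_\varepsilon\|=\|z'_\varepsilon\|$, equation (21) gives $\|z'_\varepsilon\|\le2K_0/(\rho(1-q))$. Proposition 1 with $\hat z=z_0$ then recovers the quadratic law, $\Delta J_\varepsilon(u_0)\le4K_0^2\varepsilon^2/(\mu(1-q)^2)$. In the example of Theorem 1, the quadratic law thus holds with a constant independent of $T$.

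## 5 | COMPUTATION OF THE CORRECTION

### 5.1 | One nominal value

The correction in (8) does not require solving a perturbed problem. For almost every $\varepsilon_0$, it is obtained in three steps.

1. Solve the nominal problem, and evaluate $g_{\varepsilon_0}$, $Q_{\varepsilon_0}$, and $k_{\varepsilon_0}$.
2. Minimize $\frac12\langle Q_{\varepsilon_0}v,v\rangle+\langle k_{\varepsilon_0},v\rangle$ over the $v\in\mathcal H$ whose components vanish wherever those of $u_{\varepsilon_0}$ lie on a bound.
3. Use (8) with $z'_{\varepsilon_0}=v-(Q_{\varepsilon_0}v+k_{\varepsilon_0})/\rho$.

To justify Step 2, apply the level set property of Section 4.5 and Fubini's theorem. For almost every $\varepsilon_0$, $u'$ vanishes where $u$ is on a bound, and $g'$ vanishes elsewhere, since $g=0$ there. By (4), these are the optimality conditions of Step 2, so $v=u'_{\varepsilon_0}$.

Saturated updates of this kind appear in Reference 7. Theorem 2 supplies a rate for them.

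### 5.2 | A table of corrections

*Proof of Corollary 1.* We may assume $\bar K>0$. The measure with density $1+K/\bar K$ has mass at most 2. Split $[0,1]$ into $M$ intervals of equal mass. Each interval $I$ then satisfies

$$|I|\le2/M,\qquad\int_IK\le2\bar K/M .$$

Choose $\varepsilon_0\in I$ for which (8) holds and $K(\varepsilon_0)\le2\bar K/(M|I|)$, and use the corresponding correction on $I$. The resulting law is $M$-monotone, and its suboptimality is at most

$$\frac{2\bar K}M|I|^{1+2\alpha}\le\bar K(2/M)^{2+2\alpha}.$$

This proves $\gamma^*(\kappa)\ge2+2\alpha$.

Theorem 1 with $T=\infty$ and $I=[0,1]$ gives, for each $\gamma>\gamma_\kappa$, a problem with $E(M)\ge c_1M^{-\gamma}$. Hence $\gamma^*(\kappa)\le\gamma_\kappa$. ∎

## 6 | ILLUSTRATIVE EXAMPLE

Time dependence and long horizons can be traded for a large number of inputs. The following problem is autonomous, has $T=1$, and exhibits the exponent $\gamma_\kappa$ exactly.

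Take inputs $u_{j,1},u_{j,2}\in[0,1]$ for $j=0,\dots,N$, with sums $s_j$ and differences $d_j$. Define

$$\xi_0=\varepsilon,\qquad\xi_{j+1}=(q/2)^{j+1}-s_j,$$

and use the running cost

$$F_\varepsilon(u)=\sum_{j=0}^N\Big[(d_j-q\xi_j)^2+2(1-q^2)\,u_{j,1}u_{j,2}\Big].$$

It involves no state, and it is affine in $\varepsilon$ up to an additive constant. It can also be read as the cost of a discrete-time problem with the scalar state $\xi_j$.

**Proposition 5.** *This problem satisfies Assumptions 1–3 with the given $\kappa$, uniformly in $N$. If $I\subset[0,1]$ has length $h$ and $2^N\ge16M/h$, every $M$-monotone law satisfies*

$$\frac1h\int_I\Delta J_\varepsilon(\hat u_\varepsilon)\,d\varepsilon\ge\frac{q^2(1-q)^2}{600}\Big(\frac h{16M}\Big)^{\gamma_\kappa}.$$

*Conversely, $E(M)\le M^{-\gamma_\kappa}$ whenever $M$ is a power of 2.*

*Proof.* In the quadratic part of $F_\varepsilon$, one has $\xi_0=0$ and $\xi_{j+1}=-s_j$. Thus $\sum\xi_j^2\le\sum s_j^2$. The three expressions on the right of (16) coincide for arbitrary $Z$, so taking $Z=\xi_j$ and summing gives the bounds (18). Moreover, $\Lambda=0$ and $\|k_\varepsilon\|=2\sqrt2\,q$.

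The cost is nonnegative on $U^{ad}$. It vanishes at the constant control

$$(u_{j,1},u_{j,2})=q\,(q/2)^j\big((y_j)_+,(y_j)_-\big),$$

where now $y_0=\varepsilon$ and $y_{j+1}=1-2|y_j|$. This control is therefore optimal. The function $y_j$ has slopes $\pm2^j$, kinks at multiples of $2^{1-j}$, and zeros at odd multiples of $2^{-j}$.

Choose $j\le N$ with $8M\le2^jh<16M$. On $I$, $y_j$ has total variation at least $8M$ and at most $10M$ affine pieces. At almost every time, Proposition 2 with $A=q(q/2)^j$ bounds the mean squared control error from below by $A^2/600$. The lower bound follows from (18) and $(q/2)^{2j}=2^{-j\gamma_\kappa}$.

For the converse, let $M=2^j$. Keep the optimal inputs with indices at most $j$, and set the others to zero. This law is affine on each dyadic interval of length $2^{-j}$. Its cost is at most $\sum_{i>j}(q/2)^{2i}\le M^{-\gamma_\kappa}$. ∎

## 7 | CONCLUSIONS

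Under box constraints, the exponent 2 of Reference 1 can be improved by corrections with finitely many monotone pieces, but only by an amount of order $\kappa^{-1/2}$ if the estimate is to be uniform in the horizon. One saturated linear term attains this order of gain at almost every nominal value. In the worst case, further terms cannot change that order.

The scope of the lower bound is limited in two ways. For a fixed finite horizon, Theorem 1 concerns only scales $h\ge2Me^{-T/T_0}$. It also concerns open-loop laws only: the infinite-horizon example is solved for every $\varepsilon$ by the feedback $u=q(Z_+,Z_-)$, which performs the successive folds as the system evolves.

The constants in the two bounds of Corollary 1 are not shown to match. It remains to decide whether $\sqrt\kappa\,(\gamma^*(\kappa)-2)$ has a limit, and to compute it if it does.

## APPENDIX A. PROOF OF PROPOSITION 2

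Assume $A>0$, and let $p_i$ be the truncation of $v_i/A$ to $[0,1]$. Truncation does not increase the distance to $y_\pm$. Hence, with $p=p_1-p_2$,

$$|v_1-Ay_+|^2+|v_2-Ay_-|^2\ge\tfrac12A^2|p-y|^2 .$$

Each $p_i$ has total variation at most $2M$, jumps included. Thus $p$ has total variation at most $4M$.

On an affine piece $P$ of $y$, let $\Delta_P$ and $\delta_P$ be the oscillations of $y$ and $p$. The values of $p$ on $P$ lie in an interval of length $\delta_P$. The integral of the squared distance to that interval, over any interval of length $\Delta_P$, is smallest when the two are concentric. Changing variables from $\varepsilon$ to $y$ therefore gives

$$D\int_P|p-y|^2d\varepsilon\ge\int_P|p-y|^2|y'|\,d\varepsilon\ge\tfrac1{12}(\Delta_P-\delta_P)_+^3 .$$

Now $\sum_P(\Delta_P-\delta_P)\ge8M-4M$. By Hölder's inequality, the sum of the cubes is at least $(4M)^3/N^2$. The proposition follows. ∎

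## APPENDIX B. PROOF OF PROPOSITION 3

**Slopes.** We have $y_0'=0$ and $y_1'=1$. If $|y'_{j-1}|\le|y'_j|$, then (9) gives

$$(2-3\theta)|y_j'|\le|y'_{j+1}|\le2|y_j'|$$

away from finitely many points. Since $2-3\theta>1$, induction yields

$$(2-3\theta)^{j-1}\le|y_j'|\le2^{j-1}.\tag{B1}$$

**Separation of zeros.** Suppose that $y_i(\varepsilon_*)=0$ for some $i\ge1$. At this point, $1-|y_{i+1}|\le2\theta$. For every $j\ge1$, equation (9) also gives

$$1-|y_{j+1}|\le1+y_{j+1}\le2(1-|y_j|)+2\theta .$$

Thus $1-|y_{i+l}(\varepsilon_*)|\le2\theta(2^l-1)$ for $l\ge1$, and

$$|y_{i+l}(\varepsilon_*)|>1/2\qquad\text{for }1\le l\le\nu.\tag{B2}$$

**Number of pieces.** Let $j_0=\lfloor\log_2(1/h)\rfloor$. By (B1), the oscillation of $y_i$ on $I$ is at most $1/2$ for $i\le j_0$. By (B2), two distinct indices in $\{1,\dots,j_0\}$ for which $y_i$ has a zero in $I$ differ by more than $\nu$. There are at most $1+j_0/\nu$ such indices.

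Suppose that $y_1,\dots,y_i$ are affine on each interval of a partition of $I$. Cutting at the zeros of $y_i$ makes $y_{i+1}$ affine on each interval as well. By (B1), this at most doubles the number of intervals, and it changes nothing if $y_i$ has no zero in $I$. For $j\ge j_0$, the number of affine pieces of $y_j$ is therefore at most

$$2^{1+j_0/\nu+j-j_0}\le4\cdot2^jh^{1-1/\nu}.$$

**Choice of the index.** Let $j$ be the smallest integer with $(2-3\theta)^{j-1}\ge8R$. Then $j>j_0$ and $j\ge2$. By (B1), the total variation of $y_j$ on $I$ is at least $8Rh=8M$.

Since $3\theta\le1/(2\nu)$,

$$\log_2(2-3\theta)\ge1-3\theta\ge1-\frac1{2\nu}\ge\frac1{1+1/\nu}.$$

Minimality of $j$ now gives $2^{j-2}\le(8R)^{1+1/\nu}\le64R^{1+1/\nu}$, as required. ∎

## APPENDIX C. PROOF OF PROPOSITION 4

The operator $\Pi$ is a sum of orthogonal projections acting on disjoint intervals, so it is an orthogonal projection.

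Write $d_I(x)$ for the distance from $x$ to the endpoints of $I$. We use the fractional Hardy inequality: on $I=(0,1)$, the map $f\mapsto d_I^{-1/4}f$ is bounded from $H^{1/4}(I)$ to $L^2(I)$ (Reference 20, Chapter 1, Theorem 11.2). On that interval,

$$\int_I|f-f_I|^2=\tfrac12\iint_{I\times I}|f(x)-f(y)|^2\,dx\,dy .$$

Applying Hardy's inequality to $f-f_I$ and rescaling gives, for every bounded interval,

$$\int_I\frac{|f-f_I|^2}{d_I^{1/2}}\le C_H\iint_{I\times I}\frac{|f(x)-f(y)|^2}{|x-y|^{3/2}}\,dx\,dy,\tag{C1}$$

with $C_H$ absolute.

Let one endpoint of $I$ tend to infinity. Since $f\in L^2(\mathbb R)$, the mean $f_I$ tends to zero. Fatou's lemma then gives

$$\int_a^\infty\frac{|f(x)|^2}{(x-a)^{1/2}}\,dx\le C_H[f]_{1/4}^2,$$

and likewise on left half-lines. Consequently, for every bounded interval,

$$\int_I|f|^2d_I^{-1/2}\le2C_H[f]_{1/4}^2.\tag{C2}$$

Put $F=\Pi f$. If $x$ and $y$ lie in the same interval of the family, then $F(x)-F(y)=f(x)-f(y)$. These pairs contribute at most $[f]_{1/4}^2$ to $[F]_{1/4}^2$.

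For all other pairs, use $|F(x)-F(y)|^2\le2|F(x)|^2+2|F(y)|^2$. The function $F$ vanishes outside the intervals of the family, and

$$\int_{\mathbb R\setminus I}|x-y|^{-3/2}\,dy\le4\,d_I(x)^{-1/2}\qquad(x\in I).$$

Therefore

$$[F]_{1/4}^2\le[f]_{1/4}^2+16\sum_I\int_I|F|^2d_I^{-1/2}.$$

Apply (C1) to the unmarked intervals, which are disjoint, and (C2) to the at most two marked ones. This gives $[F]_{1/4}^2\le(1+80C_H)[f]_{1/4}^2$. ∎
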